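# WHEN IS ONE ROOT ENOUGH? EDGE-GRAPHLETS, BRIDGES AND FAREY FRACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Graphlet Message-Passing Neural Networks (MPNNs) attach graphlet counts to vertices or to edges. We determine when vertex counts can replace edge counts, and how many layers this costs. For homomorphism counts, the two have the same distinguishing power precisely when every root edge is a bridge. If the normalized counts on both sides of the bridge are at most $m$, the worst-case number of extra layers is exactly $\Phi(m)-1$, where $\Phi(m)\sim 3m^2/\pi^2$ is the number of positive Farey fractions of order $m$. On $n$-vertex graphs it is $\Theta(n)$. If a root edge is not a bridge, no finite set of vertex-graphlets suffices at any depth. We extend the classification to general counting conditions and to graphlet-induced neighborhoods.

## 1 INTRODUCTION

Bouritsas et al. (2021) and Barceló et al. (2021) strengthened MPNNs by supplying them with counts of small graphs. The Graphlet MPNNs of Anonymous (2022) cover both proposals. In that model, a set $\mathcal Q$ of graphlets with two adjacent roots, counted under a condition $\psi$, can be used in two ways. The *edge version*, an $(\emptyset,\mathcal Q_\psi)$-MPNN, places the counts on edges. The *vertex version*, a $(\mathcal Q_\psi,\emptyset)$-MPNN, forgets the second root and places them on vertices.

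**Proposition 1** (Bouritsas et al., 2021; Anonymous, 2022)**.** Whatever the vertex version distinguishes with $t$ layers, the edge version distinguishes with $t+1$ layers. For subgraph counts of the 4-cycle, the edge version is strictly stronger.

A vertex count is only the sum of the incident edge counts, so one might expect strictness for every graphlet containing a cycle. Consider, however, the *dumbbell*: two triangles joined by an edge, with the ends of that edge as roots. Let $x_v$ be the number of rooted homomorphisms from a triangle at $v$. The edge version receives the products $x_vx_w$, whereas the vertex version receives only
$$x_v\sum_{w\in N_G(v)}x_w .$$
These are the row sums of a diagonally scaled adjacency matrix. A diagonal scaling of a known nonnegative matrix is determined by its row and column sums (Sinkhorn, 1964; see Idel, 2016). So information that is lost at each single vertex survives in the graph as a whole, and message passing might recover it.

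This leads us to ask: For which graphlets can message passing recover the second root? How many layers does that take? When it fails, can other vertex-graphlets help? We answer all three questions. We also settle a question left open by Anonymous (2022, Appendix A.3.1), namely whether passing messages between non-adjacent roots can achieve more than edge counts.

## 2 GRAPHLET MPNNS WITH ONE OR TWO ROOTS

We recall the models of Anonymous (2022) in the form of their color refinement procedures.

**Counting graphlets.** Input graphs are finite, simple and may carry vertex labels. Graphlets are connected and unlabeled, and sets of graphlets are finite. A *vertex-graphlet* has one root and an *edge-graphlet* has two adjacent roots. For a two-rooted graphlet $Q$, let $\#\psi(Q,G^{v,w})$ count the maps $V_Q\to V_G$ that send the roots $r_1,r_2$ to $v,w$ and satisfy $\psi$. Counts with one root are defined likewise.

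We assume that a *condition* $\psi$ admits only homomorphisms, and depends only on which images are equal and which are adjacent. This includes homomorphisms ($\mathsf{hom}$), subgraph isomorphisms ($\mathsf{sub}$) and induced subgraph isomorphisms ($\mathsf{ind}$).

**Networks and colors.** Let $\mathcal P$ consist of vertex-graphlets and $\mathcal Q$ of edge-graphlets. The colors associated with $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs are
$$c^{(0)}(v):=\big(\mathsf{lab}_v,(\#\varphi(P,G^v))_{P\in\mathcal P}\big),\qquad \mathbf l_{vw}:=(\#\psi(Q,G^{v,w}))_{Q\in\mathcal Q},$$
$$c^{(t+1)}(v):=\big(c^{(t)}(v),\{\!\{(c^{(t)}(w),\mathbf l_{vw})\mid w\in N_G(v)\}\!\}\big).$$
Some $t$-layer network distinguishes two vertices if and only if their colors $c^{(t)}$ differ. Some $t$-layer network distinguishes two graphs if and only if their multisets of these colors differ (Xu et al., 2019; Morris et al., 2019; Anonymous, 2022).

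**Graphlet-induced neighborhoods.** Now let the roots of $Q$ be arbitrary. An MPNN$^{+Q_\psi}$ is a plain MPNN in which $v$ receives a second multiset in each round. This multiset contains $c^{(t)}(w)$ with multiplicity $\#\psi(Q,G^{v,w})$, for every vertex $w$. We thus use the multiset form of extended neighborhoods from Anonymous (2022, Appendix A.3).

One class of networks *simulates* another if it distinguishes every pair of vertices that the other does, with no restriction on depth. It then does the same for pairs of graphs. All our non-simulation results are witnessed by pairs of unlabeled graphs.

## 3 DISTINGUISHING POWER OF THE SECOND ROOT

Besides Proposition 1, the closest results concern particular separations. Paolino et al. (2024) compare message passing along cycles with vertex counts of cycles. Schönherr et al. (2026) separate deep homomorphism networks, whose messages use all vertices of a pattern, from MPNNs with vertex homomorphism counts. They do so with a property of 6-cycles. Here we give criteria for every graphlet, together with an exact depth bound.

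**Bridges.** We call $\mathcal Q$ *symmetric* if it is closed under swapping the two roots. The vertex version then has the counts at both ends of each root edge. A *bridge* is an edge that lies on no cycle.

**Theorem 2.** Let $\mathcal Q$ be a symmetric set of edge-graphlets and let $\psi\in\{\mathsf{hom},\mathsf{sub},\mathsf{ind}\}$. The following are equivalent:

1. The vertex version and the edge version have the same distinguishing power.
2. For some $\mathcal P$ and $\varphi$, $(\mathcal P_\varphi,\emptyset)$-MPNNs simulate the edge version.
3. Every graphlet in $\mathcal Q$ has a bridge as its root edge (for $\mathsf{hom}$), is a star (for $\mathsf{sub}$), or is a single edge (for $\mathsf{ind}$).

For $\mathsf{sub}$ and $\mathsf{ind}$, the exceptions are exactly the graphlets that add nothing to plain MPNNs (Bouritsas et al., 2021). Hence the edge variant of Graph Substructure Networks beats the vertex variant whenever the graphlets help at all.

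For $\mathsf{hom}$, arbitrarily complex graphs may sit on both sides of the bridge. By the pattern-tree theorem of Anonymous (2022), homomorphism counts of $(\mathcal Q,\emptyset)$-pattern trees then determine those of all $(\emptyset,\mathcal Q)$-pattern trees. The second family can be strictly larger. For example, two dumbbells glued along their root edges have four triangles and one bridge, while a member of the first family with four triangles has at least two bridges.

**Main result.** Deleting a bridging root edge leaves two vertex-graphlets, the *sides* of $Q$. For a side $P$, let $\gcd(P)$ be the greatest common divisor of all values of $\mathsf{hom}(P,G^v)$, over all $G$ and $v$. A graph $G$ is *$m$-bounded* if
$$\mathsf{hom}(P,G^v)\le m\cdot\gcd(P)$$
for every vertex $v$ and every side $P$ of a graphlet in $\mathcal Q$.

Let $\Phi(m)$ be the number of rationals in $(0,1]$ with denominator at most $m$. Its first values are $1,2,4,6,10,12$, and $\Phi(m)=3m^2/\pi^2+O(m\log m)$ (Hardy & Wright, 2008).

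The *wheel* is a 5-cycle together with a hub adjacent to all five vertices. The *double wheel* consists of two wheels whose hubs are joined by the root edge.

**Theorem 3.** Let $\psi=\mathsf{hom}$, and let $\mathcal Q$ be a symmetric set in which every root edge is a bridge.

- **(a)** On $m$-bounded graphs, whatever the edge version distinguishes with $t$ layers, the vertex version distinguishes with $t+\Phi(m)-1$ layers. On graphs with at most $n$ vertices, $2n-1$ layers also suffice.

Now let $\mathcal Q$ consist of the double wheel, and let $m\ge2$ and $t\ge1$.

- **(b)** Some $m$-bounded graph of order $8\Phi(m)+20m+4t$ has two vertices that the edge version distinguishes with $t$ layers, but that the vertex version cannot distinguish with fewer than $t+\Phi(m)-1$ layers.
- **(c)** There are two $m$-bounded graphs of order $8\Phi(m)+20m+4$ that the edge version distinguishes with one layer, but that the vertex version cannot distinguish with fewer than $\lfloor\Phi(m)/2\rfloor$ layers.

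Thus one layer of the edge version can be worth $n/8-O(\sqrt n)$ layers of the vertex version, although the two have identical distinguishing power. On graphs of bounded degree, the overhead is independent of $n$.

Fractions appear for the following reason. If two edge counts disagree while the vertex counts agree, the disagreement must be compensated on an adjacent edge, and then on the next one. Along this walk, a ratio of two side counts increases strictly, so the walk must end before the available fractions run out. Conversely, consecutive Farey fractions have determinant one, which lets a disagreement of one unit travel through all of them.

**General conditions and neighborhoods.** By Möbius inversion (Lovász, 2012; Curticapean et al., 2017), every count has a unique expansion
$$\#\psi(Q,G^{v,w})=\sum_F\mu_F\,\mathsf{hom}(F,G^{v,w}).\tag{1}$$
Here $F$ ranges over two-rooted graphs obtained from $Q$ by identifying non-adjacent vertices and adding edges, so the roots of $F$ may coincide. The graphs with $\mu_F\neq0$ form the *support* of $Q_\psi$.

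A *block* of $F$ is a bridge or a maximal 2-connected subgraph. All paths from $r_1$ to $r_2$ use the same blocks, which we call *spine blocks*. Each spine block has an *entry* and an *exit* vertex. We call $F$ *thin* if every spine block is a single edge, and *linked* if the entry and exit of every spine block are adjacent. Both hold when the roots coincide.

**Theorem 4.** Let $Q$ be a two-rooted graphlet and $\psi$ a condition.

- **(a)** MPNNs$^{+Q_\psi}$ can be simulated using finitely many vertex-graphlets if and only if all graphs in the support are thin. If $Q$ is an edge-graphlet, the same criterion holds for simulating $(\emptyset,\{Q\}_\psi)$-MPNNs.
- **(b)** MPNNs$^{+Q_\psi}$ can be simulated using finitely many vertex- and edge-graphlets if and only if all graphs in the support are linked.

The 4-cycle with opposite roots is not linked. Message passing along it therefore cannot be simulated by any $(\mathcal P_\varphi,\mathcal Q_\psi)$-MPNNs, which answers the open question from the introduction. For simple paths we obtain two sharp thresholds.

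**Corollary 5.** Let $Q$ be the path with $\ell$ edges, rooted at its ends. MPNNs$^{+Q_{\mathsf{sub}}}$ can be simulated using vertex-graphlets if and only if $\ell\le3$, and using vertex- and edge-graphlets if and only if $\ell\le5$.

All proofs are in the appendix.

## 4 LOOKING AHEAD

**Graph embeddings.** Theorem 3 is exact for vertices. For graphs, it places the worst-case cost of one edge layer between $\lfloor\Phi(m)/2\rfloor$ and $\Phi(m)$ vertex layers. We do not know whether the readout really saves a factor of two.

**Other conditions.** Theorem 4 tells when *some* vertex-graphlets replace an edge-graphlet. For conditions other than the three in Theorem 2, it remains open when the graphlet's *own* vertex counts suffice. Our results also leave open the case of non-symmetric sets, where only row sums are available.

## A APPENDIX

### A.1 Proof of the main result

**Proof of Theorem 3(a).** The argument is a local, quantitative form of the uniqueness of matrix scaling. In a similar spirit, Grohe et al. (2014) relate stable colorings to solutions of linear programs.

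Let $c^{(d)}$ denote the colors of the vertex version. Fix $Q\in\mathcal Q$, and let $x_v$ and $y_v$ be the homomorphism counts at $v$ of its two sides. The edge count is $\mathsf{hom}(Q,G^{v,w})=x_vy_w$. Since $\mathcal Q$ is symmetric, $c^{(0)}(v)$ contains both
$$\rho_v=\sum_{w\in N(v)}x_vy_w\qquad\text{and}\qquad\sigma_v=\sum_{w\in N(v)}x_wy_v .$$

**Lemma 6.** *Let $G$ and $H$ be $m$-bounded and put $D=\Phi(m)-1$. Suppose that $vw\in E_G$ and $v'w'\in E_H$ satisfy $c^{(D)}(v)=c^{(D)}(v')$ and $c^{(D)}(w)=c^{(D)}(w')$. Then $x_vy_w=x_{v'}y_{w'}$.*

*Proof.* A *$d$-pair* is a pair $\mathbf u=(u,u')\in V_G\times V_H$ with $c^{(d)}(u)=c^{(d)}(u')$. It is also a $d'$-pair for all $d'\le d$. Two pairs are *adjacent* if they are adjacent in both coordinates. For adjacent $0$-pairs $\mathbf u,\mathbf z$, put
$$\delta(\mathbf u,\mathbf z):=x_{u'}y_{z'}-x_uy_z .$$
We make two observations.

(i) For an edge $uz$, we have $x_uy_z>0$ if and only if $\rho_u>0$ and $\sigma_z>0$. The two products in $\delta$ therefore vanish together. So if $\delta(\mathbf u,\mathbf z)\ne0$, all four factors are positive, and $\delta(\mathbf u,\mathbf z)$ has the sign of $\beta(\mathbf z)-\alpha(\mathbf u)$, where
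$$\alpha(\mathbf u):=x_u/x_{u'},\qquad \beta(\mathbf z):=y_{z'}/y_z .$$

(ii) Let $\mathbf u$ be a $d$-pair with $d\ge1$, and let $\mathbf z$ be an adjacent $(d-1)$-pair. There is a bijection $N_G(u)\to N_H(u')$ that preserves $c^{(d-1)}$, and we can choose it to send $z$ to $z'$. Over the pairs of this bijection, $\delta(\mathbf u,\cdot)$ sums to $\rho_{u'}-\rho_u=0$. Hence, if $\delta(\mathbf u,\mathbf z)\neq0$, then $\delta(\mathbf u,\cdot)$ takes the opposite sign at some $(d-1)$-pair adjacent to $\mathbf u$. The same holds for $\delta(\cdot,\mathbf u)$, using $\sigma$.

Suppose that the lemma fails, and set $\mathbf u_0=(v,v')$ and $\mathbf u_1=(w,w')$. After exchanging $G$ and $H$ if necessary, $\delta(\mathbf u_0,\mathbf u_1)>0$.

Applying (ii) at $\mathbf u_1$ gives a $(D-1)$-pair $\mathbf u_2$ with $\delta(\mathbf u_2,\mathbf u_1)<0$. Applying it at $\mathbf u_2$ gives a $(D-2)$-pair $\mathbf u_3$ with $\delta(\mathbf u_2,\mathbf u_3)>0$. We can take $D$ such steps, ending at a $0$-pair $\mathbf u_{D+1}$. Starting at $\mathbf u_0$ instead gives $\mathbf u_{-1},\dots,\mathbf u_{-D}$. By (i),
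$$\cdots<\beta(\mathbf u_{-1})<\alpha(\mathbf u_0)<\beta(\mathbf u_1)<\alpha(\mathbf u_2)<\cdots .$$
This chain has $2D+2=2\Phi(m)$ terms. By $m$-boundedness, each is of the form $a/b$ with integers $1\le a,b\le m$. There are only $2\Phi(m)-1$ such numbers, a contradiction. □

Let $e^{(t)}$ denote the colors of the edge version. We show by induction on $t$ that
$$c^{(t+D)}(v)=c^{(t+D)}(v')\ \Longrightarrow\ e^{(t)}(v)=e^{(t)}(v').$$
For $t=0$, the conclusion only says that the labels agree. Suppose that $v$ and $v'$ agree on $c^{(t+1+D)}$. Then they agree on $c^{(t+D)}$, and some bijection between their neighborhoods preserves $c^{(t+D)}$. By induction, $v$ and $v'$ agree on $e^{(t)}$ and the bijection preserves $e^{(t)}$. By Lemma 6, it also preserves the edge count of every $Q\in\mathcal Q$. Thus $e^{(t+1)}(v)=e^{(t+1)}(v')$.

The statement for graphs follows by taking multisets. Finally, if $G$ and $H$ have at most $n$ vertices each, the color partition of $V_G\sqcup V_H$ is stable after $2n-1$ rounds, so further rounds distinguish nothing new. □

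**Proof of Theorem 3(b) and (c).** Linear lower bounds on the number of rounds of plain color refinement are due to Krebs & Verbitsky (2015). Here we need graphs that are slow for one version and fast for the other.

*Two sequences.* Write $\Phi=\Phi(m)$. List the reduced fractions with numerator and denominator in $\{0,\dots,m\}$ in increasing order:
$$\frac01=\frac{a_{-\Phi}}{b_{-\Phi}}<\dots<\frac{a_0}{b_0}=\frac11<\frac{a_1}{b_1}=\frac m{m-1}<\dots<\frac{a_\Phi}{b_\Phi}=\frac10 .$$
The left half is the Farey sequence of order $m$, and the right half consists of its reciprocals. Consecutive Farey fractions have determinant one (Hardy & Wright, 2008, Theorem 28), so $a_{j+1}b_j-a_jb_{j+1}=1$ throughout. Subtracting two consecutive instances gives
$$a_j(b_{j-1}+b_{j+1})=b_j(a_{j-1}+a_{j+1}).$$
Put $(z_j^0,z_j^1):=(a_j,b_j)$ for even $j$, and $(z_j^0,z_j^1):=(b_j,a_j)$ for odd $j$. Then
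$$z_j^0(z_{j-1}^0+z_{j+1}^0)=z_j^1(z_{j-1}^1+z_{j+1}^1)\quad(|j|<\Phi),\qquad z_0^\epsilon z_1^\epsilon=m-1+\epsilon .\tag{2}$$

*The graph.* We build it in four steps.

1. For each $\epsilon\in\{0,1\}$ and $s\in\mathbb Z_2$, take a path with vertices $p^\epsilon_{j,s}$, $-\Phi\le j\le\Phi$. Put $C_j^\epsilon=\{p^\epsilon_{j,0},p^\epsilon_{j,1}\}$.
2. Add two *pools* $Z_0,Z_1$. Each is a copy of $\{1,\dots,m\}\times\mathbb Z_5\times\mathbb Z_2$ in which $(k,i,s)$ is adjacent to $(k,i\pm1,s)$.
3. For every $k$, join $p^\epsilon_{j,s}$ to five vertices of $Z_{j\bmod2}$. Four of them are $(k,i,s)$ with $i\ne0$. The fifth is $(k,0,s)$ if $k\le z_j^\epsilon$, and $(k,0,s+1)$ otherwise.
4. Attach a pendant path (a *tail*) with $t-1$ edges to each $p^\epsilon_{0,s}$. Let $T_i^\epsilon$ consist of the two tail vertices at distance $i$ from $C_0^\epsilon$, so that $T_0^\epsilon=C_0^\epsilon$.

The graph has $8\Phi+20m+4t$ vertices. For $S\subseteq\{0,1\}$, let $G_S$ be this graph with the vertices of $C_0^\epsilon\cup C_1^\epsilon$, $\epsilon\in S$, labeled *marked* and all others labeled *unmarked*.

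*Its counts.* The wheel count $x_v=y_v$ is the number of homomorphisms from the 5-cycle to the subgraph induced by $N(v)$. In any graph it is divisible by $10$. Indeed, every nontrivial automorphism of the 5-cycle has an orbit containing two adjacent vertices, so the ten automorphisms act freely on these homomorphisms.

In $G_S$, the neighborhood of $p^\epsilon_{j,s}$ induces a disjoint union of $z_j^\epsilon$ five-cycles and a forest, so $x=10z_j^\epsilon$ there. The neighborhood of a pool vertex consists of two non-adjacent pool vertices and an independent set of path vertices. It is bipartite, so $x=0$ on the pools. Also $x=0$ on $T_i^\epsilon$ for $i\geq1$. Hence $G_S$ is $m$-bounded. By (2), the vertex counts on $C_j^0$ and $C_j^1$ agree for $|j|<\Phi$, while the edges between $C_0^\epsilon$ and $C_1^\epsilon$ have count $100(m-1+\epsilon)$.

Consider the partition into the pools, the sets $C_j^\epsilon$ and the sets $T_i^\epsilon$. A vertex of $C_j^\epsilon$ has $5m$ neighbors in $Z_{j\bmod 2}$. A pool vertex has two neighbors in its pool and exactly one in every $C_j^\epsilon$ of the matching parity. All remaining edges form perfect matchings between consecutive classes of a path or tail. So the number of neighbors that a vertex has in each class depends only on its own class. The initial colors of the vertex version are constant on classes, and therefore so are its colors in every round.

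*Part (b).* Take $S=\{0,1\}$. Give the pair $(C_j^0,C_j^1)$ the height $\Phi-|j|$, and the pair $(T_i^0,T_i^1)$ the height $\Phi+i$. We claim that the two classes of a pair agree on $c^{(d)}$ whenever its height exceeds $d$. For $d=0$ this was shown above. For the inductive step, the two classes receive identical messages from the pools, and their other neighbors lie in pairs whose height is smaller by at most one. In particular, $T_{t-1}^0$ and $T_{t-1}^1$ agree on $c^{(t+\Phi-2)}$.

In the edge version, a vertex of $C_0^\epsilon$ reads $\epsilon$ in one round from the edge to its only marked neighbor. This value reaches $T^\epsilon_{t-1}$ after $t-1$ further rounds.

*Part (c).* Take $t=1$ and compare $G_{\{0\}}$ with $G_{\{1\}}$. Edges with two marked ends have count $100(m-1)$ in the first graph and $100m$ in the second. So one layer of the edge version distinguishes them.

For the vertex version, we claim that in every round $d$ with $2d+1<\Phi$:

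1. each pool has the same color in both graphs;
2. if $|j|>d+1$, then $C_j^\epsilon$ has the same color in both graphs;
3. if $|j|<\Phi-d$, then the color of $C_j^\epsilon$ in one graph is that of $C_j^{1-\epsilon}$ in the other.

Since $2d+1<\Phi$, every $j$ falls under 2 or 3. The claim thus implies that, for each $j$, the multiset of the colors of $C_j^0$ and $C_j^1$ is the same in both graphs.

The claim holds for $d=0$. In the inductive step, statement 1 follows from this equality of multisets in the previous round. Statements 2 and 3 follow from their previous instances for $j-1,j,j+1$, together with the previous instance of statement 1. Hence the graphs have equal multisets of colors for all $d\le\lfloor\Phi/2\rfloor-1$. □

### A.2 Proof of Theorem 4

Call a connected two-rooted graph *good* if it is thin (in case (a)) or linked (in case (b)), and *bad* otherwise. Let $M_F$ be the matrix with entries $\mathsf{hom}(F,G^{v,w})$.

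**Sufficiency.** Cutting a good $F$ at the entries and exits of its $k$ spine blocks gives
$$M_F=D_0E_1D_1\cdots E_kD_k .$$
The diagonal matrix $D_i$ holds the counts of the vertex-graphlet hanging at the $i$th of these cut points. The matrix $E_i$ holds the counts of an edge-graphlet, namely the $i$th spine block with everything hanging at its other vertices. If $F$ is thin, each $E_i$ is the adjacency matrix.

Use all these pieces as graphlets, with homomorphism counts, for all good $F$ in the support. In case (a), only the vertex-graphlets are needed. On the disjoint union of two input graphs, let $U$ be the space of vectors that are constant on the resulting stable color classes. Every $D_i$ and $E_i$ maps $U$ into itself, and so
$$M_FU\subseteq U\quad\text{for every good $F$ in the support.}\tag{3}$$

Suppose that the whole support is good. By (1) and (3), the sum of $\#\psi(Q,G^{v,w})$ over the vertices $w$ of a class depends only on the class of $v$. Thus MPNNs$^{+Q_\psi}$ never split a class. If $Q$ is an edge-graphlet with thin support, then $k=1$ for every $F$. Its edge count is then a function of the initial colors of the two ends, so the edge counts never split a class either.

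**Necessity.** We first construct test graphs. Let $X$ be a Cayley graph on a power $\Gamma$ of $\mathbb Z_2$, and let $\chi:\Gamma\to\{\pm1\}$ be a character. Since $\mathsf{hom}(F,X^{g,h})$ depends only on $g+h$, the vector $\chi$ is an eigenvector of $M_F$, with eigenvalue
$$\widehat F_X(\chi):=\sum_{h\in\Gamma}\mathsf{hom}(F,X^{0,h})\chi(h).$$
Below, $N\ge4$ tends to infinity through powers of two.

**Lemma 7.** *There are such Cayley graphs $X$ of degree $\Theta(N)$, arc-transitive in case (b), and nontrivial characters $\chi^0,\chi^1$ with the same adjacency eigenvalue, such that every bad $F$ with $|V_F|\le|V_Q|$ satisfies*
$$\widehat F_X(\chi^1)-\widehat F_X(\chi^0)=(\gamma_F+o(1))N^{|V_F|-1}\quad\text{for some }\gamma_F>0 .$$

*Proof.* We take $X$ to be a Cartesian product $X_1\square\cdots\square X_s$ of a fixed number of Cayley graphs of order $\Theta(N)$. Each edge of $X$ changes one coordinate, its *direction*. For a block $B$ with $\nu$ vertices and two distinct roots, we claim that
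$$\widehat B_X(\chi_1,\dots,\chi_s)=\sum_{i=1}^s\widehat B_{X_i}(\chi_i)+O(N^{\nu-2}).\tag{4}$$
The sum accounts for the homomorphisms that use a single direction. If $B$ is an edge, there are no others.

Otherwise, fix an assignment of directions to the edges of $B$ that uses two directions $i\ne i'$. By 2-connectivity, some cycle contains edges of both. Choose a spanning tree that contains all of this cycle except one edge of direction $i$. A rooted homomorphism is determined by its increments on the $\nu-1$ tree edges. The increments of direction $i'$ on the cycle sum to zero, so one of them is determined by the others. This leaves $O(N^{\nu-2})$ choices and proves (4).

*Case (a).* Let $X=K_N\square K_N\square K_{2N}$. Writing $\eta$ for a nontrivial character of a factor, take $\chi^0=(1,1,\eta)$ and $\chi^1=(\eta,\eta,1)$. Both have adjacency eigenvalue $2N-3$.

All but $O(M^{\nu-2})$ rooted maps from $B$ to $K_M$ are homomorphisms. Up to this error, $\widehat B_{K_M}(1)=M^{\nu-1}$ and $\widehat B_{K_M}(\eta)=0$. By (4),
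$$\widehat B_X(\chi^0)/N^{\nu-1}\to2,\qquad \widehat B_X(\chi^1)/N^{\nu-1}\to2^{\nu-1}.$$
The limits are equal if $B$ is an edge. Otherwise the second is larger.

*Case (b).* Fix a power of two $q\ge\max(2,|V_Q|)$. Let $Y$ be the complete $q$-partite graph on $\mathbb Z_2^{\log_2q}\times\mathbb Z_2^{\log_2N}$, in which two vertices are adjacent when their first coordinates differ. Let $X$ be the Cartesian product of $q+1$ copies of $Y$. It is arc-transitive.

Let $\omega$ and $\eta$ be nontrivial characters that depend only on the first and only on the second coordinate of $Y$, respectively. Take
$$\chi^0=(1,\eta,\dots,\eta),\qquad\chi^1=(1,1,\omega,\dots,\omega).$$
Let $\kappa>0$ count the proper $q$-colorings of $B$ in which the first root has color $0$. Let $\kappa'$ count those in which both roots do. The nonzero colors are interchangeable, so
$$\widehat B_Y(1)=\kappa N^{\nu-1},\qquad\widehat B_Y(\eta)=0,\qquad\widehat B_Y(\omega)=\Big(\kappa'-\frac{\kappa-\kappa'}{q-1}\Big)N^{\nu-1}.$$
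By (4),
$$\widehat B_X(\chi^0)/N^{\nu-1}\to\kappa,\qquad\widehat B_X(\chi^1)/N^{\nu-1}\to\kappa+q\kappa'.$$
Since $q\ge\nu$, we have $\kappa'>0$ exactly when the roots of $B$ are non-adjacent. Taking $B$ to be an edge, where (4) is exact, shows that both adjacency eigenvalues equal $(q-1)N$.

*From blocks to $F$.* By vertex-transitivity, $\widehat F_X(\chi)$ is the product of $\widehat B_X(\chi)$ over the spine blocks, rooted at entry and exit, and of $\widehat B_X(1)$ over the other blocks. Each factor is asymptotic to a positive constant times $N^{|V_B|-1}$, and $\sum_B(|V_B|-1)=|V_F|-1$. Passing from $\chi^0$ to $\chi^1$ decreases none of these constants. For bad $F$, it increases at least one. □

Suppose now that the support contains a bad graph, and let $\nu$ be the largest order of such a graph. The functions $K^{a,b}\mapsto\mathsf{hom}(F,K^{a,b})$, for pairwise non-isomorphic two-rooted $F$, are linearly independent. This follows as in the unrooted case, by factoring each homomorphism into a surjection and an injection (Lovász, 2012). We can therefore fix $K^{a,b}$ with
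$$\sum_{F\text{ bad},\ |V_F|=\nu}\mu_F\gamma_F\,\mathsf{hom}(F,K^{a,b})\ne0 .\tag{5}$$
Passing to the component of $a$, we may assume that $K$ is connected and has an edge. Using a categorical product with such a graph to avoid cancellation follows Curticapean et al. (2017) and Seppelt (2023).

*The graphs.* Let $R\ge|V_Q|$ be arbitrary. Choose pairwise distinct integers $L(\tau,p)>2R$ for $\tau\in\{\pm1\}$ and $p\in V_K$. For $\epsilon\in\{0,1\}$, the graph $G_\epsilon$ consists of the categorical product $X\times K$, called its *core*, with a pendant path of length $L(\chi^\epsilon(g),p)$ at each vertex $(g,p)$.

*Graphlets with at most $R$ vertices do not distinguish $G_0$ from $G_1$.* Here we allow vertex-graphlets in case (a), and also edge-graphlets in case (b), under any conditions.

Give the vertex at distance $i\geq 0$ along the path at $(g,p)$ the *type* $(\chi^\epsilon(g),p,i)$. Each type occurs $|\Gamma|/2$ times in each graph. Let $\Delta$ be the degree of $X$ and $\lambda$ the common adjacency eigenvalue. Every $g$ has $(\Delta+\lambda)/2$ neighbors of its own sign and $(\Delta-\lambda)/2$ of the opposite sign. So the type of a vertex determines its number of neighbors of each type, independently of $\epsilon$.

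A count depends only on the ball of radius $R$ around the first root. For $i>R$, this ball is a path segment determined by the type. For $i\le R$, it is the same as in the graph whose pendant paths all have length $2R+1$, on which $\mathrm{Aut}(X)$ acts. Hence vertex counts depend only on the type. In case (b), arc-transitivity shows that edge counts depend only on the types of the two ends. By induction, all colors depend only on types, and the graphs are not distinguished.

*The graphlet $Q_\psi$ distinguishes them.* For large $N$, the core vertices are exactly those of degree at least three. Plain color refinement finds the length of the pendant path at each of them, and hence its type. So for $p\in V_K$, the following is a function of the plain stable color on $G_0\sqcup G_1$:
$$u_p(v):=\begin{cases}\chi^\epsilon(g)&\text{if $v$ is the core vertex $(g,p)$ of $G_\epsilon$,}\\0&\text{otherwise.}\end{cases}$$
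Define
$$I^\epsilon:=\sum_{v,w\in V_{G_\epsilon}}u_a(v)\,\#\psi(Q,G_\epsilon^{v,w})\,u_b(w).$$
An MPNN$^{+Q_\psi}$ computes $I^\epsilon$ with one further layer and a readout. So does an $(\emptyset,\{Q\}_\psi)$-MPNN if $Q$ is an edge-graphlet. It remains to show that $I^0\neq I^1$.

By (1), $I^\epsilon=\sum_F\mu_FI_F^\epsilon$, where $I_F^\epsilon$ is the same sum with $\mathsf{hom}(F,\cdot)$ in place of $\#\psi(Q,\cdot)$.

Let $F$ be good. By (3), the pointwise product of $u_a$ and $M_Fu_b$ lies in $U$. The graphlets defining $U$ have at most $R$ vertices, so each of the corresponding color classes has equally many vertices in $G_0$ and $G_1$. Thus $I_F^0=I_F^1$.

Let $F$ be bad. A homomorphism into the core is a pair of homomorphisms into $X$ and $K$. Any other homomorphism sends some edge of $F$ to an edge of a pendant path. Explore $F$ from $r_1$ along a spanning tree containing that edge. The step along that edge has at most two choices, and every other step has $O(N)$. Consequently,
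$$I_F^\epsilon=|\Gamma|\Big(\widehat F_X(\chi^\epsilon)\,\mathsf{hom}(F,K^{a,b})+O(N^{|V_F|-2})\Big).$$
By Lemma 7, $(I^1-I^0)/(|\Gamma|N^{\nu-1})$ converges to the nonzero number in (5). So $I^0\ne I^1$ for large $N$. Since $R$ was arbitrary, no finite set of graphlets gives a simulation. □

### A.3 Proofs of Theorem 2 and Corollary 5

We use two standard facts about (1) (Curticapean et al., 2017). The support of $Q_{\mathsf{sub}}$ consists of all loop-free quotients of $Q$, because all Möbius contributions to a quotient $F$ have the same sign $(-1)^{|V_Q|-|V_F|}$. The support of $Q_{\mathsf{ind}}$ contains the complete graph on $V_Q$, whose coefficient is $\pm1$ by inclusion–exclusion.

**Proof of Theorem 2.** Statement 1 trivially implies statement 2.

Assume statement 3. For $\mathsf{hom}$, statement 1 follows from Proposition 1 and Theorem 3(a). For $\mathsf{sub}$ and $\mathsf{ind}$, the edge counts are functions of the degrees of the two ends, so both versions are as strong as plain MPNNs.

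Assume that statement 3 fails for some $Q\in\mathcal Q$. By Theorem 4(a), statement 2 fails as soon as some graph in the support has its root edge on a cycle. For $\mathsf{hom}$, take $Q$ itself. For $\mathsf{ind}$, take the complete graph on $V_Q$. For $\mathsf{sub}$, there are three cases.

- If the root edge lies on a cycle, take $Q$.
- If it is a bridge and both roots have a further neighbor, identify these two neighbors.
- Otherwise one root, say $r_2$, is a leaf. Since $Q$ is not a star, it contains a path $r_1,u,z$. Identify $z$ with $r_2$.

In the last two cases, the root edge of the quotient lies on a triangle. □

**Proof of Corollary 5.** The support consists of the graphs traced by walks of length $\ell$ from $r_1$ to $r_2$. The steps of such a walk inside a spine block form a walk from its entry to its exit that uses every edge of the block. Counting edges with multiplicity, the entry and the exit have odd degree. If the block is 2-connected, both therefore have degree at least three.

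This is impossible with at most three steps, since the block would be a triangle with each edge used once. If the entry and exit are non-adjacent, it requires at least six steps. So the support is thin for $\ell\le3$ and linked for $\ell\le5$.

Conversely, the walk $u,v,w,u,v$ of length four traces a triangle with distinct roots, which is not thin. An Euler trail of $K_{2,3}$ has length six and non-adjacent ends, so it traces a graph that is not linked. Continuing these walks through new vertices covers all larger $\ell$. Theorem 4 now gives both thresholds. □
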